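# Estimation-Free Sampling Misses the Variance: A Sharp Wasserstein Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation-free sampling (EFS) moves the data toward a uniform ball by a gradient flow, draws a new point from the ball, and runs the flow backward. *With infinitely many samples and a horizon $T\to\infty$, how well does the output match the data?* For Coulomb repulsion in every dimension $d\ge3$, we prove that **the output converges in $\mathcal W_p$ for $p<2$, and that this cannot be improved to $p=2$**. A fraction of order $L^{-2}$ of the outputs is thrown to distance $L=e^{dT/(d+2)}$. We find the limit law of these outliers for every bounded data density with finite moments. It is determined by one traceless matrix $Q$. If $Q\ne0$, the output covariance has the wrong limit and every moment of order $p>2$ diverges exponentially. This happens for every non-spherical uniform ellipsoid, and for a set of data that is dense in total variation. For an ellipsoid of aspect ratio $\sqrt2$, the variance is inflated by a factor of at least $c\sqrt d$.

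## 1 Introduction

If a flow carries the data almost to a uniform ball, does its inverse carry the ball almost to the data? EFS, proposed by Daneshmand and Soleymani [1], rests on a positive answer. Their Corollary 4 says that the forward flow tends to the ball. Their Theorem 5 says that, in the mean-field limit, the backward flow recovers the data when it starts from the exact forward law at time $T$. That law is unknown, so the method starts from the ball. Both statements concern weak convergence.

We determine the error caused by this substitution. Put $\lambda=2d/(d+2)$. At time $T$ the data essentially fill an ellipsoid that differs from the ball by order $e^{-\lambda T}$. A latent point lands in the gap with probability of that order. The backward flow expands empty regions by the factor $e^{dT}$, so the gap becomes a region of diameter about $L=e^{(1-\lambda/d)T}$. Since $2(1-\lambda/d)=\lambda$, that probability is of order $L^{-2}$ in every dimension. The outliers therefore leave a constant error in the second moment.

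We prove this with exact constants, and with no smoothness or symmetry assumption on the data. We also determine how much the latent ball must be shrunk to remove the error.

## 2 Method

Let $d\ge3$. Normalize Lebesgue measure so that the unit ball $B$ has volume one. Then $dx=d(r^d)\,\sigma(d\theta)$, where $\sigma$ is the uniform probability on the unit sphere. Let $\mathcal P$ be the set of bounded probability densities with mean zero and all moments finite. The flow conserves the mean, so centering is no restriction.

We use the potential of [1, Theorem 5], namely $W(z)=|z|^2/2+|z|^{2-d}/(d-2)$. Write $K(z)=z/|z|^d$. For $\rho_0\in\mathcal P$, mean-field EFS has three steps.

*(1) Forward optimization.* Solve
$$\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0,\qquad v_t=-\nabla W*\rho_t=-x+K*\rho_t, \tag{1}$$
and let $\Phi_t$ be the flow of $v_t$.

*(2) Augmentation.* Draw $z$ uniformly from the ball $B_{r_T}$ of radius $r_T$. The equilibrium radius is $r_T=1$.

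*(3) Backward optimization.* Return $\Phi_T^{-1}(z)$. We call its law $\nu_T$.

**Proposition 1.** *Let $S_T=\Phi_T^{-1}(B_{r_T})$. The density of the output is*
$$\nu_T=r_T^{-d}\big[(1-e^{-dT})\rho_0+e^{-dT}\big]\mathbf 1_{S_T}.$$

The problem is therefore to find the shape of $S_T$.

## 3 Theory

Throughout,
$$\lambda=\frac{2d}{d+2},\qquad L=e^{\lambda T/2}.$$
Note that $1<\lambda<\min(2,d/2)$ and $L^d=e^{(d-\lambda)T}$.

### 3.1 Forward Transport to an Ellipsoid

The backward analysis needs the first correction to the limit ball. Let $\Sigma_t$ be the covariance of $\rho_t$.

**Theorem 2.** *For every $\rho_0\in\mathcal P$ the limit*
$$Q=\frac{d+2}{2}\lim_{t\to\infty}e^{\lambda t}\Big(\Sigma_t-\frac{\operatorname{tr}\Sigma_t}{d}I\Big)$$
*exists, and $\|\rho_t-\mathbf 1_{(I+e^{-\lambda t}Q)B}\|_1=o(e^{-\lambda t})$.*

Write $q(\theta)=\theta^\top Q\theta$, and let $q_{\min}$ be the least eigenvalue of $Q$. Since $Q$ is traceless, $q_{\min}<0$ unless $Q=0$.

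### 3.2 Backward Transport to Infinity

Our main result says that the outliers, rescaled by $L$, fill an explicit set uniformly.

**Theorem 3.** *Let $\rho_0\in\mathcal P$ and $r_T=1+(b+o(1))e^{-\lambda T}$ with $b\in\mathbb R$. Define*
$$\Lambda=\{r\theta:\ 0<r^d<d\,(b-q(\theta))\},\qquad c_p=\int_\Lambda|y|^p\,dy=\frac d{d+p}\int\big(d(b-q)\big)_+^{1+p/d}\,d\sigma .$$
*As $T\to\infty$:*

1. *$\int|y|^p\,|\mathbf 1_{S_T/L}-\mathbf 1_\Lambda|\,dy\to0$ for $0\le p<d$.*
2. *$L^{2-p}\,\mathcal W_p^p(\nu_T,\rho_0)\to c_p$ for $1\le p<d$. For $p\ge d$, the lower limit is at least $c_p$.*
3. *$\operatorname{Cov}(\nu_T)\to\Sigma_0+\int_\Lambda yy^\top dy$.*

The constant $c_p$ is positive exactly when $b>q_{\min}$. Taking $b=0$ gives the threshold.

**Corollary 4.** *Let $r_T=1$ and $\rho_0\in\mathcal P$. Then $\mathcal W_p(\nu_T,\rho_0)\to0$ for $1\le p<2$, while $\mathcal W_2(\nu_T,\rho_0)\to0$ if and only if $Q=0$. If $Q\neq0$ and $p>2$, then $\mathcal W_p^p(\nu_T,\rho_0)\ge c\,e^{(p-2)\lambda T/2}$ for large $T$.*

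Total variation does not detect this failure. It is preserved by the bijection $\Phi_T$, so for $r_T=1$ Theorem 2 gives $\mathrm{TV}(\nu_T,\rho_0)=(|\Lambda|+o(1))e^{-\lambda T}$. The next result shows what other latent laws can achieve.

**Theorem 5.** *Let $\rho_0\in\mathcal P$.*

1. *If $r_T\to1$, then $\mathcal W_2(\nu_T,\rho_0)\to0$ if and only if $\limsup e^{\lambda T}(r_T-1)\le q_{\min}$.*
2. *If $r_T=1-1/T$, then $\mathcal W_p(\nu_T,\rho_0)\to0$ for all finite $p$.*
3. *Replace the balls by any latent laws $\pi_T$ that do not depend on the data. If the output converges to the data in $\mathcal W_2$ for every centered uniform ellipsoid, then $e^{\lambda T}\,\mathrm{TV}(\nu_T,\rho_0)\to\infty$ for every $\rho_0\in\mathcal P$.*
4. *If $Q\ne0$ and the latent law is $\sigma$, then mass at least $\sigma(q<0)>0$ escapes to infinity.*

Thus no data-independent latent law keeps the total variation rate of the unit ball and is also consistent in $\mathcal W_2$. By part 1, the loss in rate can be any factor that tends to infinity.

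## 4 Examples

**Ellipsoids.** The failure already occurs for the simplest anisotropic data.

**Proposition 6.** *If $\rho_0$ is uniform on an ellipsoid other than a ball, then $Q\ne0$. Moreover, for every $d\ge3$ there is an ellipsoid inside $B_{\sqrt2}$, with aspect ratio $\sqrt2$, such that for $r_T=1$*
$$\lim_{T\to\infty}\mathcal W_2^2(\nu_T,\rho_0)=\lim_{T\to\infty}\operatorname{tr}\big(\operatorname{Cov}(\nu_T)-\Sigma_0\big)\ge c\sqrt d ,$$
*where $c>0$ is an absolute constant.*

*Proof.* Let $a_i$ be the semi-axes and $\Pi(u)=\prod_k(a_k^2+u)^{1/2}$. Inside the ellipsoid, the classical formula for the field is
$$(K*\rho)_i=\frac d2\,x_i\int_0^\infty \frac{du}{(a_i^2+u)\Pi(u)};$$
see [12]. The field is linear, so the solution remains a uniform ellipsoid. Its volume $V=\prod a_k$ obeys $\dot V=d(1-V)$. With $\Delta_{ij}=a_i^2-a_j^2$,
$$\frac d{dt}\log\frac{a_i}{a_j}=-\frac d2\int_0^\infty\frac{\Delta_{ij}\,du}{(a_i^2+u)(a_j^2+u)\Pi}.$$
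Hence all ratios $a_i/a_j$ move monotonically toward $1$, and all $a_i$ tend to $1$ exponentially fast. Also
$$\dot\Delta_{ij}=(\Gamma_{ij}-2)\Delta_{ij},\qquad \Gamma_{ij}=d\int_0^\infty\frac{u\,du}{(a_i^2+u)(a_j^2+u)\Pi}.$$
At the unit ball $\Gamma_{ij}=4/(d+2)=2-\lambda$. Therefore $2(Q_{ii}-Q_{jj})=\lim e^{\lambda t}\Delta_{ij}(t)$ is nonzero whenever $\Delta_{ij}(0)$ is.

Now take $V=1$, with $\lfloor d/2\rfloor$ semi-axes $a_+$ and the others $a_-$, where initially $a_+^2=2a_-^2$. Put $\Delta=a_+^2-a_-^2$, so that $\Delta(0)\in[\frac12,1]$. At all times $\frac12\le a_-^2\le1\le a_+^2$, and Hölder's inequality gives $\Pi(u)\ge(1+u)^{d/2}$. Consequently
$$\frac{4}{d+2}\,a_+^{-d}\le\Gamma\le\frac8{d+2}\le\frac85 .$$
The upper bound gives $\Delta\le e^{-2t/5}$, and hence $1-a_+^{-d}\le\min(1,\frac d2e^{-2t/5})$. The lower bound then gives
$$\lim e^{\lambda t}\Delta\ge\tfrac12\exp\Big(-\frac{10(1+\log(d/2))}{d+2}\Big)\ge c .$$
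Thus $\|Q\|_F\ge c\sqrt d$. For a standard Gaussian vector $g$,
$$\int(-dq)_+\,d\sigma=\tfrac12\,\mathbb E|g^\top Qg|\ge c\|Q\|_F,$$
because the second and fourth moments of $g^\top Qg$ are $2\|Q\|_F^2$ and at most $60\|Q\|_F^4$. Jensen's inequality yields $c_2\ge c\sqrt d$. ∎

**Gaussian mixtures and contaminated data.** Call a family in $\mathcal P$ *bounded* if the supremum norm and each moment are bounded over the family.

**Proposition 7.** *On each bounded family, $Q$ is continuous under weak convergence. Moreover, for every $\rho_0\in\mathcal P$ and every small $\alpha>0$, there is a smooth compactly supported $\chi\in\mathcal P$ such that $(1-\alpha)\rho_0+\alpha\chi$ has $Q\ne0$.*

Approximating an ellipsoid within a bounded family shows that the failure also occurs for finite Gaussian mixtures.

## 5 Related works

**Estimation-free sampling.** The method and its mean-field analysis are due to [1]. Our results are compatible with weak convergence of the output and show how far it can be strengthened. Adibi et al. [8] relate a discretization of EFS to transformers. Quantitative particle limits for the forward Coulomb flow are proved in [11] and, for bounded densities, in [7]. These limits concern finite time intervals.

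**Newtonian repulsion.** The closest mathematical work is by Bertozzi, Laurent and Léger [2]. For compactly supported data they prove a rate of convergence to the ball, and show that it is sharp in two dimensions. Our Lemma 8 adapts their comparison with an enclosing ball. The explicit evolution of the density along trajectories, which underlies Proposition 1, also appears there, as do elliptical solutions. Serfaty and Vázquez [3] treat data without compact support, and Shu and Tadmor [4] treat general radial confinement. The use of centering and the linearized spectrum to find the leading correction is familiar from fast diffusion [5]. These works study the forward density. Our main contribution concerns the inverse flow on the nearly empty region.

**Errors in generative models.** Analyses of diffusion models commonly bound the initialization error in total variation by data processing [9]. Zhou [10] shows that small errors in an estimated score or velocity need not give Wasserstein convergence. In our setting the velocity and the integration are exact.

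## 6 Future works

**Finite samples.** We treat continuous-time, unregularized, mean-field EFS. By lower semicontinuity, the Wasserstein lower bounds pass to any particle approximation whose output converges weakly to $\nu_T$ at fixed $T$. Joint limits in sample size, regularization and horizon are not covered.

**Potential theory.** We do not know whether $Q\ne0$ for every anisotropic Gaussian, or whether the lower bound in Theorem 3 is exact for $p\ge d$.

## References

[1] H. Daneshmand, A. Soleymani. Data generation without function estimation. arXiv:2507.08239.

[2] A. Bertozzi, T. Laurent, F. Léger. Aggregation and spreading via the Newtonian potential: the dynamics of patch solutions. *Math. Models Methods Appl. Sci.* 22 (2012), 1140005.

[3] S. Serfaty, J. L. Vázquez. A mean field equation as limit of nonlinear diffusions with fractional Laplacian operators. *Calc. Var. PDE* 49 (2014); arXiv:1205.6322.

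[4] R. Shu, E. Tadmor. Newtonian repulsion and radial confinement: convergence towards steady state. arXiv:2009.13063.

[5] J. Denzler, R. McCann. Fast diffusion to self-similarity: complete spectrum, long-time asymptotics, and numerology. *Arch. Ration. Mech. Anal.* 175 (2005).

[6] R. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98 (1989).

[7] N. Jiang, Z. Qiao, J. Wu, J. Zhang. Quantitative mean-field limits for repulsive Coulomb flows at bounded density and Riesz weak–strong stability. arXiv:2608.16655.

[8] A. Adibi, A. Jafari, M. Ghavamzadeh, H. Daneshmand. Transformers as in-context samplers: from closed-form diffusion to estimation-free sampling. arXiv:2609.08981.

[9] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR 2023.

[10] Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

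[11] S. Serfaty, with an appendix with M. Duerinckx. Mean field limit for Coulomb-type flows. *Duke Math. J.* 169 (2020).

[12] G. Di Fratta. The Newtonian potential and the demagnetizing factors of the general ellipsoid. *Proc. R. Soc. A* 472 (2016).

# Appendix

## A Preliminaries

**Well-posedness.** In the variables $e^tx$ and $(e^{dt}-1)/d$, equation (1) becomes the purely repulsive equation with velocity $K*\rho$. For bounded, integrable, nonnegative data, that equation has a unique global bounded solution. Its velocity is log-Lipschitz, and the solution is transported by the flow [3, Sections 3–5]. In particular, $\Phi_t$ is a homeomorphism and $\rho_t=\Phi_{t\#}\rho_0$.

**Proof of Proposition 1.** We have $\operatorname{div}v_t=d(\rho_t-1)\ge-d$. Mollifying the velocity shows that $\Phi_{t\#}dx\le e^{dt}dx$. Direct substitution shows that $e^{dt}-(e^{dt}-1)\rho_t$ solves the continuity equation with velocity $v_t$ and initial value $1$. Bounded solutions are unique for locally Sobolev velocities with bounded divergence and linear growth [6]. Hence
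$$\Phi_{t\#}dx=\big(e^{dt}-(e^{dt}-1)\rho_t\big)dx. \tag{2}$$
So $\Phi_t$ transports $e^{-dt}+(1-e^{-dt})\rho_0$ to Lebesgue measure, which proves the proposition. ∎

It follows that $\rho_t\le\max(1,\|\rho_0\|_\infty)$ and $\rho_t\le M_t:=(1-e^{-dt})^{-1}$. For $t\ge1$ we have $M_t\le1+2e^{-dt}\le2$. Since $K*\rho_t$ is uniformly bounded,
$$|\Phi_t(x)-e^{-t}x|\le C. \tag{3}$$

**Potentials.** Define
$$U[g](x)=\int\frac{g(y)\,dy}{|x-y|^{d-2}},\qquad P[g](x)=\int\frac{|x|^2-|y|^2}{|x-y|^d}\,g(y)\,dy .$$
The identity $2x\cdot(x-y)=|x-y|^2+|x|^2-|y|^2$ gives
$$2x\cdot K*g=U[g]+P[g]. \tag{4}$$
Both kernels have average $|x|^{2-d}$ over each sphere $|y|=a<|x|$. The kernel of $P$ is negative for $|y|>|x|$. Thus $P[\rho_t]\le M_t|x|^2$. If $|g|\le2$, rearrangement gives
$$U[|g|]\le C\|g\|_1^{2/d},\qquad |K*g|\le C\|g\|_1^{1/d}. \tag{5}$$
For a homogeneous harmonic polynomial $\varphi$ of degree $\ell$, the single-layer formula is
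$$\int|\omega-y|^{2-d}\varphi(\omega)\,\sigma(d\omega)=\frac{d-2}{2\ell+d-2}\,\varphi(y)\min(1,|y|^{2-d-2\ell}). \tag{6}$$

**Notation.** Put
$$f_t=\rho_t-\mathbf 1_B,\qquad E_t=K*f_t,\qquad h(x)=|x|^2-1.$$
Then $v_t=v_*+E_t$, where $v_*=0$ in $B$ and $v_*=-x(1-|x|^{-d})$ outside. The potential $U[\mathbf 1_B]$ equals $1-(d-2)h/2$ in $B$ and $|x|^{2-d}$ outside. By (4), every trajectory with $t\ge1$ and $|h|\le\frac12$ satisfies
$$\dot h\le-\tfrac d2h+Ch^2+Ce^{-dt}+U[f_t]. \tag{7}$$

A family of densities $0\le\tau_t\le2$ is *negligible* if $\int(1+|x|)^k\tau_t=O(e^{-kt})$ for every $k$. By (5), its potential and field then also decay faster than every exponential.

The constants in Lemmas 8, 9, 10 and 12 are uniform over bounded families of data.

## B Proof of Theorem 2

Let $H(t,a)=\sup_{|x|\le a}h(\Phi_tx)_+$ and $m(a)=\int_{|x|>a}\rho_0$, and put $\kappa=2^{2-d}$.

**Lemma 8.** *For $t,a\ge1$ we have $H(t,a)\le C\big(a^2e^{-\kappa t}+m(a)^{2/d}\big)$.*

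*Proof.* The function $H(\cdot,a)$ is locally Lipschitz. Suppose that it is positive at time $t$. Let $z$ be an outermost point of $\Phi_t(\overline{B_a})$, and put $r=|z|$. Let $\rho'$ be the image of $\rho_0\mathbf 1_{B_a}$.

The density $M_t\mathbf 1_{B_r}-\rho'$ is nonnegative and has mass at least $r^d-1$. Hence
$$U[\rho'](z)\le M_tr^2-(2r)^{2-d}(r^d-1)\le M_tr^2-\kappa H .$$
By (4) and (5), $\dot H\le-\kappa H+4e^{-dt}(1+H)+Cm(a)^{2/d}$ almost everywhere. Finally $H(1,a)\le Ca^2$ by (3), and Grönwall's inequality applies. ∎

Fix $\beta\in(\lambda,d/2)$. Choose $\gamma\in(0,\kappa/4]$ so small that $\beta':=\beta(1-2\gamma/\kappa)>\lambda$, and set
$$H(t)=H(t,e^{\gamma t})+e^{-dt}.$$
The image of $\rho_0\mathbf 1_{|x|>e^{\gamma t}}$ is negligible by (3). The rest of $\rho_t$ lies in $\{h\le H(t)\}$. Since $\|f_t\|_1=2\int(f_t)_+$, we obtain
$$\|f_t\|_1\le CH(t)\le Ce^{-\kappa t/2}. \tag{8}$$

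The next lemma bounds the singular potential from above by finitely many moments.

**Lemma 9.** *For each $\varepsilon>0$ there are $\eta>0$ and harmonic polynomials $p_\theta$, with degrees and coefficients bounded uniformly in $\theta$, such that*
$$\int\big||\theta-\omega|^{2-d}-p_\theta(\omega)\big|\,\sigma(d\omega)\le\varepsilon$$
*and, for large $t$ and $|r^2-1|\le\eta$,*
$$U[f_t](r\theta)\le\int p_\theta f_t+2d\varepsilon H(t)+C_\varepsilon e^{-dt}.$$

*Proof.* By rotation it suffices to treat one $\theta$. For $\xi>1$, the function $y\mapsto|\xi\theta-y|^{2-d}$ is strictly below $|\theta-y|^{2-d}$ on $\overline B$. Its expansion in homogeneous harmonic polynomials converges uniformly there. A sufficiently long partial sum $p_\theta$ is therefore also strictly below $|\theta-y|^{2-d}$.

The difference has spherical mean $1-\xi^{2-d}$, which we make smaller than $\varepsilon/2$. By compactness,
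$$k(y)=|r\theta-y|^{2-d}-p_\theta(y)$$
stays positive on $\overline B$ for $r$ near $1$. Since $|r\theta-a\omega|^2\ge ra|\theta-\omega|^2$, dominated convergence gives $\int|k(a\omega)|\,\sigma(d\omega)\le\varepsilon$ for $r,a$ near $1$.

It remains to bound $\int kf_t$. On $B$ use $k\ge0$ and $f_t\le2e^{-dt}$. The shell $0\le h\le H(t)$ has volume at most $dH(t)$ for large $t$, so it contributes at most $2d\varepsilon H(t)$. The remaining part is negligible. ∎

**Lemma 10.** *We have $H(t)\le Ce^{-\lambda t}$. The limit $Q$ exists, with error $O(e^{-(2-\lambda)t})$. Every harmonic polynomial $\varphi$ satisfies $e^{\lambda t}\int\varphi f_t\to d\int\varphi q\,d\sigma$. There is also $\lambda'\in(\lambda,d/2)$ such that $Q=0$ implies $H(t)\le Ce^{-\lambda't}$.*

*Proof.* *Step I. The radius controls the moments.* Let $\varphi$ be homogeneous and harmonic of degree $\ell$, and put $m_\varphi=\int\varphi f_t$. This vanishes for $\ell=0,1$. For $\ell\ge2$,
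$$\dot m_\varphi=\int_{B^c}\rho_t\,v_*\cdot\nabla\varphi+\int_BE_t\cdot\nabla\varphi+\int f_t\,E_t\cdot\nabla\varphi .$$
Integration by parts and (6) give
$$\int_BE_t\cdot\nabla\varphi=-\lambda_\ell\int f_t\,\varphi\,\min(1,|y|^{2-d-2\ell})\,dy,\qquad\lambda_\ell=\frac{d\ell}{2\ell+d-2}. \tag{9}$$
By (8), the first two terms of $\dot m_\varphi$ sum to $-\lambda_\ell m_\varphi+O(H^2)$.

In the third term, remove the negligible part of $f_t$ and symmetrize. The resulting kernel is $\frac12K(x-y)\cdot(\nabla\varphi(x)-\nabla\varphi(y))=O(|x-y|^{2-d})$. Thus (5) gives
$$|\dot m_\varphi+\lambda_\ell m_\varphi|\le C_\varphi H^{1+2/d}. \tag{10}$$
Here $\lambda=\lambda_2<\lambda_3<\cdots$.

*Step II. The moments control the radius.* Apply Lemma 9 with $2d\varepsilon=(\beta-\beta')/2$, and put $\bar m(t)=\sup_\theta|\int p_\theta f_t|$. Decrease $\eta$ so that $-\frac d2h+Ch^2\le-\beta h$ on $[0,\eta]$.

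For large $t$, Lemma 8 shows that a trajectory starting in $|x|\le e^{\gamma t}$ has $h\le\eta$ from time $2\gamma t/\kappa+C$ onward. Integrating (7) where $h>0$ gives
$$H(t)\le Ce^{-\beta't}+\int_1^te^{-\beta(t-s)}\Big(\frac{\beta-\beta'}2H(s)+\bar m(s)\Big)ds .$$
Suppose that $\bar m=O(e^{-at})$ with $0<a\le\beta'$. Multiply by $e^{at}$ and take the supremum over a finite interval. The $H$ term on the right has coefficient at most $\frac12$ and can be absorbed. Hence $H=O(e^{-at})$.

*Step III. Iteration.* If $H=O(e^{-at})$ with $0<a\le\lambda$, then (10) and Step II improve $a$ to $\min(\lambda,a(1+1/d))$. Starting from (8), we reach $a=\lambda$ in finitely many steps.

The right side of (10) is now $O(e^{-2t})$. So $e^{\lambda t}m_\varphi$ converges at the stated rate for $\ell=2$. For $\ell\ge3$ we have $m_\varphi=O(e^{-\lambda't})$, where we fix $\lambda<\lambda'<\min(2,\lambda_3,\beta')$. The formula for the limit follows from the identity
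$$\int(\theta^\top A\theta)\,q\,d\sigma=\frac{2\operatorname{tr}(AQ)}{d(d+2)}$$
and the orthogonality of spherical harmonics. If $Q=0$, then $\bar m=O(e^{-\lambda't})$, and Step II applies once more. ∎

Combine Lemmas 9 and 10 with (6), and let $\varepsilon\to0$. Since $d(d-2)/(d+2)=d-2\lambda$, we get
$$U[f_t](r\theta)\le e^{-\lambda t}\big((d-2\lambda)q(\theta)+o(1)\big) \tag{11}$$
as $t\to\infty$ and $r\to1$, uniformly in $\theta$. Because $v_*$ is radial, the direction $\theta_t$ of a trajectory $x_t$ satisfies
$$|x_t|\,|\dot\theta_t|\le\|E_t\|_\infty\le Ce^{-\lambda t/d}. \tag{12}$$

**Lemma 11.** *There is $\varepsilon_t\to0$ such that $\rho_t=\rho_t'+\tau_t$, where $\tau_t$ is negligible and*
$$0\le\rho'_t\le M_t\mathbf 1_{\Omega_t},\qquad\Omega_t=\{r\theta:\ r^d\le1+e^{-\lambda t}(dq(\theta)+\varepsilon_t)\}.$$

*Proof.* Let $\rho_t'$ be the image of $\rho_0\mathbf 1_{|x|\le e^{\gamma t/2}}$. Along one of these trajectories, put $G(s)=e^{\lambda s}h(x_s)-2q(\theta_s)$ for $s\in[t/2,t]$.

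Lemma 10 gives $G\le C$. Wherever $G\ge0$ we have $|h|=O(e^{-\lambda s})$. There, (7), (11) and (12) give $\dot G\le-(d/2-\lambda)G+o(1)$. Thus $G(t)\le o(1)$, uniformly over these trajectories. ∎

We have $|\Omega_t|=1+\varepsilon_te^{-\lambda t}$ and $\int\rho_t=1$. Lemma 11 therefore implies $\|\rho_t-\mathbf 1_{\Omega_t}\|_1=o(e^{-\lambda t})$. The ellipsoid $(I+e^{-\lambda t}Q)B$ has radial function $1+e^{-\lambda t}q+O(e^{-2\lambda t})$. This proves Theorem 2. ∎

## C Proof of Theorem 3

Holes in $\rho_t$ could draw very distant points into the ball. To control this effect, we first show that the missing mass lies close to the sphere on average.

**Lemma 12.** *If $H(t)\le Ce^{-at}$ with $0<a<d/2$, then*
$$\int|h||f_t|+\|E_t\|_2^2\le Ce^{-2at}.$$

*Proof.* Put $J=\int|f_t|\,U[|f_t|]$. By symmetry, $J$ is at most twice the part of the double integral where $|h(y)|\le|h(x)|$. For $0<\varepsilon<1$,
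$$\int_{|y-x|<\varepsilon,\ |h(y)|\le|h(x)|}|x-y|^{2-d}\,dy\le C\varepsilon|h(x)|.$$
For $|h(x)|\le\frac12$, this follows by integrating over each sphere in the shell. For $|h(x)|>\frac12$, integrate over the whole ball $|y-x|<\varepsilon$. Treating $|x-y|\ge\varepsilon$ separately gives
$$J\le C_\varepsilon H^2+C\varepsilon\int|h||f_t|. \tag{13}$$

Let $Z=\int hf_t$. Since $f_t\ge0$ outside $B$ and $f_t\le2e^{-dt}$ inside, $\int|h||f_t|\le Z+4e^{-dt}$. The virial identity reads
$$\dot Z=-2\int|x|^2\rho_t+\int\rho_tU[\rho_t]=\int\big(2U[\mathbf 1_B]-2|x|^2\big)f_t+\int f_tU[f_t].$$
The bracket equals $-dh$ in $B$ and is at most $-dh+Ch^2$ outside. Therefore
$$\dot Z\le-(d-C\varepsilon)Z+C_\varepsilon e^{-2at}.$$
Choose $\varepsilon$ with $d-C\varepsilon>2a$. This bounds $Z$, and (13) then bounds $J$. Finally, $\|E_t\|_2^2=\frac d{d-2}\int f_tU[f_t]\le CJ$. ∎

**Step I. Distant trajectories.** By (3), $S_T\subset B_{Ce^T}$. We follow $x_t=\Phi_t(x)$ for $|x|\le Ce^T$ and $t\in[T/2,T]$. Put
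$$w=|x_t|^d-1,\qquad N[g](z)=|z|^{d-2}z\cdot K*g(z).$$
Lemma 11 gives
$$\dot w=-d(1+w)+dN[\rho_t'](x_t)+O(e^{-dT}). \tag{14}$$
If $g\ge0$ is supported in $\overline{B_{|z|}}$, then $N[g](z)\ge0$. Its average over that sphere is $\int g$. In particular $N[g](z)=\int g$ when $g$ is also radial.

Choose $C_0>0$ such that $R_t^d=1+C_0e^{-\lambda t}$ satisfies $\Omega_t\subset B_{R_t}$ and $r_T\le R_T$. Outside $B_{R_t}$ we have $N[\rho_t']\le M_tR_t^d$, so $\dot w\le-dw+Ce^{-\lambda t}$. Comparison and (3) yield
$$w(t)\le e^{-dt}\,|e^{T/2}x_{T/2}|^d+Ce^{-\lambda t},\qquad e^{T/2}x_{T/2}=x+o(L). \tag{15}$$
The second relation uses $\lambda>1$.

**Step II. The set $\Lambda$ is filled.** We claim that, uniformly for bounded $x/L$,
$$e^{\lambda T}w(T)\le|x/L|^d+dq(\theta_T)+o(1). \tag{16}$$
Fix $D>0$ and put $G=e^{\lambda t}w-dq(\theta_t)$ on $[T-D,T]$. Wherever $G\ge0$, (15) gives $|w|=O(e^{-\lambda t})$. At such a point $z=x_t$,
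$$|z|^{d-2}P[\rho_t'](z)\le1+e^{-\lambda t}\big(dq(\theta_t)+o(1)\big). \tag{17}$$

To prove (17), discard $|y|>|z|$ and integrate over the spheres $y=a\omega$. Fix $\varepsilon>0$. The spheres with $a^d\le1+e^{-\lambda t}(dq(\theta_t)+\varepsilon)$ contribute at most $M_t$ times this bound. The other spheres fill a shell of thickness $O(e^{-\lambda t})$. On them, $a\omega\in\Omega_t$ forces $q(\omega)>q(\theta_t)+\varepsilon/(2d)$ for large $t$. So $\omega$ stays away from $\theta_t$, and the kernel is $O_\varepsilon(e^{-\lambda t})$. Letting $\varepsilon\to0$ proves (17).

Now use (4), (11), (17) and $U[\mathbf 1_B]\le|z|^{2-d}$ to obtain
$$N[\rho_t'](z)\le1+e^{-\lambda t}\big((d-\lambda)q(\theta_t)+o(1)\big).$$
By (12) and (14), $\dot G\le-(d-\lambda)G+o(1)$ wherever $G\ge0$. Applying (15) at time $T-D$ gives
$$G(T)\le|x/L|^d+Ce^{-(d-\lambda)D}+o(1).$$
Let $D\to\infty$ to get (16).

Take $x=Ly$ with $y\ne0$ fixed. Then $|x_{T/2}|\to\infty$. The speed inside $B$ is at most $Ce^{-\lambda t/d}$, so $|x_t|\ge\frac12$ on $[T/2,T]$. By (12) and (15), $\theta_T\to y/|y|$. Hence (16) shows that every $y\in\Lambda$ belongs to $S_T/L$ for large $T$.

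On the other hand, (2) and Theorem 2 give
$$|S_T/L|=e^{\lambda T}\int_{B_{r_T}}\big(1-(1-e^{-dT})\rho_T\big)\longrightarrow\int d(b-q)_+\,d\sigma=|\Lambda|.$$
Therefore $\mathbf 1_{S_T/L}\to\mathbf 1_\Lambda$ in $L^1$.

**Step III. A tail bound.** Let $S_{T,A}=\{x\in S_T:AL^d\le|x|^d\le2AL^d\}$. We prove that
$$|S_{T,A}|\le CL^d/A \tag{18}$$
for all $A\ge A_0$ and $T\ge T_0$.

Put $u=Ae^{-\lambda T}/8$. Split the nonnegative density $M_t\mathbf 1_{B_{R_t}}-\rho_t'$ into its restriction $g_t$ to $\{|y|^d<1-u\}$ and a remainder. On the support of $g_t$ we have $|h|\ge2u/d$, and $g_t=0$ if $u\ge1$. Lemma 12 with $a=\lambda$ gives
$$\int g_t\le Ce^{-2\lambda t}/u. \tag{19}$$
The remainder is dominated by a radial density of mass at most $2(u+C_0e^{-\lambda t})$.

For $x\in S_{T,A}$, let $t_*\in(T/2,T]$ be the first time after $T/2$ at which $|x_t|=R_t$. Before that time, (14) gives
$$\dot w\ge-dw-2du-Ce^{-\lambda t}-dN[g_t](x_t).$$
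Multiply by $e^{dt}$ and integrate. We have
$$e^{dT/2}w(T/2)\ge AL^d/2,\qquad e^{dt_*}w(t_*)\le C_0L^d,\qquad 2ue^{dT}=AL^d/4.$$
Thus, for $A\ge A_0$,
$$\int_{T/2}^{t_*}e^{dt}N[g_t](x_t)\,dt\ge\frac{AL^d}{8d}. \tag{20}$$

For $t<t_*$, (15) places $x_t$ in a shell outside $B_{R_t}$ of volume at most $CAL^de^{-dt}$. Use $\Phi_{t\#}dx\le e^{dt}dx$, the spherical average of $N$, and (19). This gives
$$\int_{S_{T,A}}\mathbf 1_{t<t_*}\,N[g_t](x_t)\,dx\le CAL^d\int g_t\le CL^de^{\lambda T-2\lambda t}.$$
Since $d>2\lambda$, integrating (20) over $S_{T,A}$ yields $AL^d|S_{T,A}|\le CL^{2d}$. This is (18).

Summing over dyadic values of $A$ gives, for $p<d$,
$$\int_{(S_T/L)\cap\{|y|^d\ge A\}}|y|^p\,dy\le C_pA^{p/d-1}.$$
Together with Step II, this proves part 1.

**Step IV. Wasserstein distances.** By Proposition 1,
$$\nu_T=\rho_0+e_T+\omega_T,\qquad\omega_T=r_T^{-d}e^{-dT}\mathbf 1_{S_T}, \tag{21}$$
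where $|e_T|\le\rho_0$ for large $T$. Also $\|e_T\|_1=O(L^{-2})$, because $\int_{S_T^c}\rho_0=\int_{B_{r_T}^c}\rho_T$. Splitting at $|x|=\sqrt L$ shows that $\int|x|^p|e_T|=o(L^{p-2})$ for $p\ge1$.

Since $e^{-dT}L^d=L^{-2}$, part 1 gives $\int|x|^p\omega_T=L^{p-2}(c_p+o(1))$ for $p<d$. The same change of variables for $x$ and $xx^\top$ proves part 3.

For the upper bound in part 2, keep the common mass fixed and route the rest through the origin:
$$\mathcal W_p(\nu_T,\rho_0)\le\Big(\int|x|^p(\omega_T+|e_T|)\Big)^{1/p}+\Big(\int|x|^p|e_T|\Big)^{1/p}. \tag{22}$$
For the lower bound, the function $g=(|x|-\sqrt L)_+$ is $1$-Lipschitz and $\nu_T\ge\omega_T$. Hence
$$\mathcal W_p(\nu_T,\rho_0)\ge\|g\|_{L^p(\omega_T)}-\|g\|_{L^p(\rho_0)}. \tag{23}$$
The last term decays faster than every power of $L$. Step II and Fatou's lemma give $\liminf L^{2-p}\int g^p\omega_T\ge c_p$ for every $p\ge1$. ∎

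## D Proof of Theorem 5

*Part 1.* For any $r_T\to1$, (21) holds with $|e_T|\le\rho_0$ and $\|e_T\|_1\to0$. The set $S_T$ increases with the radius.

If the upper limit exceeds some $b>q_{\min}$, compare with the radius $1+be^{-\lambda T}$ along a subsequence and use (23). Otherwise compare with that radius for every $b>q_{\min}$ and use (22). As $b\downarrow q_{\min}$, the constant $c_2$ tends to zero.

*Part 2.* Inside $B$ the speed is at most $Ce^{-\lambda t/d}$. A trajectory ending in $B_{1-1/T}$ was therefore already in $B$ at time $C\log T$. By (3), $S_T\subset B_{T^{C'}}$. All moments of $\omega_T$ tend to zero, and (22) applies.

*Part 3.* Dilating the data by $s$ multiplies time by $s^d$ in the purely repulsive equation. It therefore multiplies $Q$ by $s^\lambda$. By Proposition 6, the volume $|\Lambda|$ for $b=0$ is unbounded over ellipsoids.

Suppose that $e^{\lambda T}\mathrm{TV}(\nu_T,\rho_0)$ stays bounded along a subsequence for some $\rho_0$. By Theorem 2, $\mathrm{TV}(\pi_T,\mathbf 1_B)\le C_1L^{-2}$ along it. Choose an ellipsoid and $c>0$ with $|\Lambda\setminus B_c|>C_1+1$.

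For this ellipsoid, the output from $\pi_T$ is within total variation $C_1L^{-2}$ of the output from $B$. So it eventually has mass at least $L^{-2}$ outside $B_{cL}$. Its $\mathcal W_2$ distance from the data is at least $c-o(1)$ along the subsequence, a contradiction.

*Part 4.* Let $q(\theta)<0$ and $x=\Phi_T^{-1}(\theta)$. Either $|x|>L$, or (16) gives $|x/L|^d\ge-dq(\theta)-o(1)$. In both cases $|x|\to\infty$. ∎

## E Proof of Proposition 7

**Continuity.** Let data in a bounded family converge weakly. Their velocities are uniformly log-Lipschitz, so their flows have locally uniformly convergent subsequences. Each limit gives a bounded solution of (1) with the limiting data. By uniqueness and the moment bounds, $\Sigma_t$ is continuous in the data at each fixed $t$. The limit defining $Q$ is uniform by Lemma 10, so $Q$ is continuous.

**Step I. An almost conserved quantity.** Let $\varphi=x_1^2-x_2^2$ and $a=\lambda/d$. Set $\psi=\varphi$ on $B$. For $r\ge1$ and $w=r^d-1$, set
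$$\psi(r\theta)=\varphi(\theta)F(w),\qquad F(w)=1+aw^a\int_0^w\frac{u^{-a}}{1+u}\,du .$$
Then $F(0)=1$, $F'(0)=2/d$ and $d\,wF'=\lambda(F-r^{-d})$. At infinity $F\sim cr^\lambda$ with $c>0$. Since $\lambda<2$, the gradient of $\psi$ is globally Lipschitz.

Outside $B$ we have $v_*\cdot\nabla\psi=-\lambda(F-r^{-d})\varphi(\theta)$. Together with (9), this gives
$$\Big(\frac d{dt}+\lambda\Big)\int\psi\rho_t=\int f_tE_t\cdot\nabla\psi=-\frac1d\int\Big(E_t\otimes E_t-\frac{|E_t|^2}2I\Big):\nabla^2\psi .$$
The last equality is the stress tensor identity used in [11]. It holds because $E_t\in H^1$ is curl-free and $\operatorname{div}E_t=df_t$.

If $Q=0$, then $e^{\lambda t}\int\psi\rho_t\to0$, since $|\psi-\varphi|\le Ch_+^2$. In that case, for every $t_0$,
$$e^{\lambda t_0}\Big|\int\psi\rho_{t_0}\Big|\le C\int_{t_0}^\infty e^{\lambda t}\|E_t\|_2^2\,dt. \tag{24}$$

**Step II. A distant contamination creates a small field.** Fix a smooth even probability density $\chi_1$ with compact support in $\{\varphi>0\}$. Let $\chi_R$ be its dilation by $R$. From now on $\rho_t$ starts from $(1-\alpha)\rho_0+\alpha\chi_R$. Write $\rho_t^1$ and $\rho_t^2$ for the images of the two parts. Constants do not depend on $\alpha$ or $R$.

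Let $\zeta\ge0$ vanish on $B$ and satisfy $\nabla\zeta=-v_*$. Then $|v_*|^2\le C\zeta$, and $|v_*|^2/\zeta\to2d$ as $|x|\downarrow1$. Define
$$X^2=\frac{\|E_t\|_2^2}{2d}+\int\zeta\rho_t^1,\qquad Y^2=\int\zeta\rho_t^2,\qquad s=t-\log R,\qquad\vartheta=\sqrt\alpha\,e^{ds/2}.$$
By (2), $\rho_t^2\le C\vartheta^2$. Differentiation and Cauchy–Schwarz give
$$\frac{d}{dt}X^2=-\int\rho_t^1|v_t|^2-\int\rho_t^2\,v_t\cdot E_t\le C\vartheta XY,$$
$$\frac d{dt}Y^2=-\int\rho_t^2\,v_t\cdot v_*\le-\int\rho_t^2|v_*|^2+C\vartheta XY. \tag{25}$$
The two derivatives sum to $-\int\rho_t|v_t|^2\le0$.

Fix $\alpha$. As $R\to\infty$, the field of $\rho_t^2$ tends to zero uniformly and in $L^2$ on bounded time intervals. The compactness argument above shows that $\rho^1_t$ tends to the solution with velocity $-x+K*\rho$ and initial value $(1-\alpha)\rho_0$. By dilation and Theorem 2, that solution tends to the indicator of the ball of volume $1-\alpha$. For this indicator $X=O(\alpha)$. Hence there is $t_0=t_0(\alpha)$ such that $X(t_0)\le C\alpha$ for all large $R$.

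By (3), the densities $\rho_{\log R}$ form a bounded family, and $\rho^2_{\log R}$ is supported in a fixed ball. Apply (8) to the flow restarted at that time. It gives a fixed $s_0$ such that $|v_*|^2\ge\frac{3d}2\zeta$ on the support of $\rho_t^2$ for $s\ge s_0$. We now treat three ranges.

- For $t\ge t_0$ and $s\le s_0$, (3) gives $Y\le C\sqrt\alpha\,e^{-s}$. Thus $\dot X\le C\alpha e^{(d/2-1)s}$, and $X\le C\alpha$.
- For $s_0\le s\le s_1:=d^{-1}\log(1/\alpha)$, let $X^*$ be the running maximum of $X$ from time $t_0$. By (25), $Y\le C\sqrt\alpha\,e^{-3ds/4}+C\vartheta X^*$. Hence $X^*\le C\alpha+C\int\vartheta^2X^*$. Since $\int_{-\infty}^{s_1}\vartheta^2ds=1/d$, Grönwall's inequality gives $X^*\le C\alpha$. It follows that $Y\le C\alpha$ at $s_1$.
- For $s\ge s_1$, the sum $X^2+Y^2$ does not increase.

We conclude that $\|E_t\|_2^2\le C\alpha^2$ for all $t\ge t_0$.

**Step III. Conclusion.** Suppose that the contaminated density has $Q=0$. Apply Lemmas 10 and 12 to the restarted flow. They give $\|E_t\|_2^2\le Ce^{-2\lambda's}$ for $s\ge0$. The right side of (24) is therefore at most
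$$CR^\lambda\int_{-\infty}^\infty e^{\lambda s}\min(\alpha^2,e^{-2\lambda's})\,ds\le CR^\lambda\alpha^{2-\lambda/\lambda'}.$$
By (3) and the growth of $\psi$, the left side of (24) is $(c\alpha+o(1))R^\lambda$ as $R\to\infty$, with $c>0$ independent of $\alpha$.

Since $2-\lambda/\lambda'>1$, these bounds are incompatible for small $\alpha$ and sufficiently large $R$. Thus $\chi=\chi_R$ has the required property. ∎
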